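# Lower bounds for negatively associated and ordered resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much resampling noise can be removed by negative association and by ordering, the two devices studied by Gerber, Chopin and Whiteley (2019). Noise is measured by the variance of the resampled mean, averaged over the $d$ coordinates. For $N$ conditionally independent particles with bounded densities, every unbiased scheme with negatively correlated offspring numbers has variance at least of order $N^{-1-2/d}$, unless the expected offspring numbers are nearly integers. The bound is non-asymptotic, and its dimension-free constant $1/(4\pi e)$ is best possible.

For i.i.d. particles with i.i.d. coordinates of finite variance, we find the exact optimum as $N,d\to\infty$ with $(\log N)/d\to\alpha$. Among negatively correlated schemes, it is given by an information-constrained transport cost. Among schemes that sort along a fixed ordering and then use only the weights, it is given by Shannon's distortion-rate function, provided that the weights reveal little about the states. The two differ by at most a factor of two, and this is sharp.

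Finally, we construct particle filters with $d\ge 11\log N$ and $N$ large in which sorting before stratified resampling multiplies the mean squared error by an arbitrarily large factor. This holds for every fixed total order.

## 1 Introduction

Resampling replaces $N$ weighted particles in $\mathbb R^d$ by $N$ equally weighted copies of some of them. It keeps a particle filter stable, at the price of extra variance. Gerber, Chopin and Whiteley (2019), henceforth GCW, studied two ways to control this error.

The first is negative association of the offspring numbers. It underlies their consistency theorem, and it holds for multinomial, stratified and SSP (Srinivasan sampling process) resampling. The second is to sort the particles along the Hilbert curve before stratified resampling. For Lipschitz test functions this gives a variance of order at most $N^{-1-1/d}$. It also removes the resampling term from the central limit theorem of the filter.

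GCW expected that other orderings would bring little improvement. Li et al. (2022, Theorem 3 and Proposition 2) sharpened the upper bound to $(d+3)N^{-1-2/d}$ for 1-Lipschitz functions on the unit cube, $d\ge2$. They also showed that stratified resampling along any fixed ordering has a worst-case constant of at least $1/(27d)$ at this rate. That lower bound uses adversarial particles and an adversarial test function. It leaves open what can be gained from other negatively associated schemes, from orderings computed from the particles, and from smooth test functions. It also leaves the constant undetermined, and the constant matters because $N^{-2/d}$ is not small when $d$ is comparable to $\log N$.

Our first result, Theorem 1, shows that $N^{-1-2/d}$ is a barrier for all schemes with negatively correlated offspring numbers. It concerns linear test functions. It applies to the particles of any standard filter with bounded transition densities, as long as the expected offspring numbers are not nearly integers.

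We then compute exact constants for i.i.d. particles from a product distribution, with $(\log N)/d\to\alpha$ (Theorems 2 and 3). The result for fixed orderings needs a condition on the weights. For Gaussian particles, the smallest possible variance, as a fraction of that of unsorted SSP resampling, is

$$e^{-2\alpha}\ \text{ for fixed orderings},\qquad 1-\sqrt{1-e^{-2\alpha}}\ \text{ for negatively correlated schemes}.$$

The second value is attained by applying the SSP step to the closest remaining pair of particles. For uniform particles and dyadic values of $e^{\alpha}$, we also compute the constant of the Hilbert curve itself (Proposition 1).

The particles of a filter are not i.i.d., and this can change the comparison completely. An unsorted filter stores close relatives next to each other, and in high dimension every fixed total order separates them. Theorem 4 uses this to show that sorting can increase the error of a filter by any prescribed factor.

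Several ingredients come from other fields. The link between stratification and quantization is classical (see Corlay and Pagès, 2015). The closest-pair scheme is a version of the local pivotal method of Grafström et al. (2012). The two information functions that we use, and the factor of two between them, are known in source coding (Saldi et al., 2015; Blau and Michaeli, 2019; Bai et al., 2023). The contribution here is to identify them as the exact limits of two classes of resampling schemes.

Proofs are given in the supplementary material that follows the references.

## 2 Preliminaries

### 2.1 Notation and conventions

We write $|\cdot|$ for the Euclidean norm and $\varphi_j(x)=x_j$ for the coordinate functions. Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information.

An input is a list $z=(x^n,w^n)_{n=1}^N$, $N\ge2$, of states in $\mathbb R^d$ and non-negative weights with sum one. A random input is written $\zeta=(X^n,W^n)_{n=1}^N$. With $\{\cdot\}$ the fractional part, let

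$$v_n=\{Nw^n\}(1-\{Nw^n\}),\qquad v(w)=\frac1N\sum_{n=1}^N v_n\in[0,1/4],\qquad \bar v=\mathbb E\,v(W).$$

### 2.2 Resampling schemes: definitions and properties

A resampling scheme $\rho$ draws non-negative integer offspring numbers $\#^1,\dots,\#^N$ with sum $N$, and returns $\rho(z)=N^{-1}\sum_n\#^n\delta(x^n)$. All schemes in this paper are unbiased, meaning that $\Delta^n=\#^n-Nw^n$ has mean zero. Our criterion is

$$V(\rho,z)=\frac Nd\sum_{j=1}^d\mathrm{Var}[\rho(z)(\varphi_j)]=\frac1{Nd}\,\mathbb E\Big|\sum_n\Delta^nx^n\Big|^2 .$$

For a random input, $V(\rho,\zeta)$ is computed conditionally on $\zeta$.

**Definition 1.** A scheme is *negatively correlated* (NC) if $\mathrm{Cov}(\#^n,\#^m)\le0$ for all inputs and all $n\ne m$.

Negative association, which is condition $(H_1)$ of GCW, implies NC. In particular, stratified and SSP resampling are NC after any reordering of the input, including one computed from all the states.

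**Definition 2.** A scheme is *state-blind* if the law of its offspring numbers depends only on $(w^1,\dots,w^N)$. A *key* is a measurable real function $h$ on the state space. For a state-blind $\rho$, the *ordered scheme* $\rho^h$ sorts the particles by $h(x^n)$, breaks ties by index, and then applies $\rho$.

A key may depend on $N$, $d$ and the law of the input, but not on the realized particles. Multinomial, residual, stratified, systematic and SSP resampling are all state-blind.

**Definition 3.** A *pivotal scheme* starts from the vector $(Nw^1,\dots,Nw^N)$ and repeats the following step until all entries are integers. It selects two non-integer entries, adds $s$ to one and subtracts $s$ from the other. The variable $s$ has mean zero and takes two values: the smallest positive number and the largest negative number that make one of the two entries an integer. The selected pair may depend on $z$ and on earlier steps.

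SSP resampling, $\rho_{\rm ssp}$, selects the two lowest available indices (Deville and Tillé, 1998; Srinivasan, 2001). We write $\rho_{\rm cp}$ for the pivotal scheme that selects the *closest pair* of available states, with ties broken by index.

**Lemma 1.**

1. Let $\Delta^1,\dots,\Delta^N$ be centred and bounded, with sum zero, and suppose that $c_{nm}=-\mathbb E[\Delta^n\Delta^m]\ge0$ for $n\neq m$. Then $\sum_{m\ne n}c_{nm}=\mathrm{Var}\,\Delta^n$, and for all vectors $y^1,\dots,y^N$,
$$\mathbb E\Big|\sum_n\Delta^ny^n\Big|^2=\sum_{n<m}c_{nm}|y^n-y^m|^2\le2\sum_n\mathrm{Var}(\Delta^n)\,|y^n|^2. \tag{1}$$
2. Every scheme satisfies $\mathrm{Var}\,\#^n\ge v_n$.
3. Pivotal schemes are NC and satisfy $\mathrm{Var}\,\#^n=v_n$. For $\rho_{\rm ssp}$, moreover, $|\sum_{n\in J}\Delta^n|<2$ for every block $J$ of consecutive indices.

The equality in (1) is the variance formula of Yates and Grundy (1953).

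### 2.3 The high-dimensional regime

The exact asymptotic results use the following assumption.

**(P)** The states $X^1,\dots,X^N$ are i.i.d. with law $\mu_d=\nu^{\otimes d}$, where $\nu$ is a fixed law on $\mathbb R$ with variance $\sigma^2<\infty$. Both $d$ and $N=N_d$ tend to infinity, and $(\log N)/d\to\alpha\in[0,\infty)$.

Taking infima over pairs $(A,A')$ of real random variables, define

$$D(\alpha)=\inf\{\mathbb E(A-A')^2:\ A\sim\nu,\ I(A;A')\le\alpha\},$$

$$S(\alpha)=\tfrac12\inf\{\mathbb E(A-A')^2:\ A\sim\nu,\ A'\sim\nu,\ I(A;A')\le\alpha\}.$$

Here $D$ is Shannon's distortion-rate function, and $2S$ is the cost of transporting $\nu$ to itself under an information constraint. The following facts are standard, and we include a proof for completeness.

**Lemma 2.** The functions $D$ and $S$ are convex, $D(0)=S(0)=\sigma^2$, and $D/2\le S\le D$. If $\nu=\mathcal N(0,1)$, then

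$$D(\alpha)=e^{-2\alpha},\qquad S(\alpha)=1-\sqrt{1-e^{-2\alpha}}.$$

If $\nu$ is uniform on $(0,1)$, then $D(\alpha)\sim e^{-2\alpha}/(2\pi e)$ and $S(\alpha)\sim e^{-2\alpha}/(4\pi e)$ as $\alpha\to\infty$.

## 3 Limits of resampling schemes based on negative association

### 3.1 A general lower bound

**Theorem 1.** Let $d\ge1$ and $N\ge2$. Suppose that, conditionally on some $\sigma$-field, the states $X^1,\dots,X^N$ are independent, with Lebesgue densities whose average is bounded by a constant $B$. Then, for arbitrary random weights and every NC scheme $\rho$,

$$\mathbb E\,V(\rho,\zeta)\ \ge\ \frac{\bar v}{4\pi e}\Big(\frac{4\bar v}{BN}\Big)^{2/d}. \tag{2}$$

The idea is that, in (1), each particle must spread a mass of at least $v_n$ over the other particles. Under NC none of these masses is negative, so nothing cancels. Each particle therefore pays for at least the distance to its nearest neighbour.

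### 3.2 Discussion of the assumptions

In a standard particle filter, the particles are independent given their ancestors. Theorem 1 thus applies at every step whose transition density is bounded. If $\bar v$ stays away from zero, some coordinate function has expected resampling variance at least of order $N^{-1-2/d}$. On the unit cube with $d\ge2$, this matches the upper bound of Li et al. (2022). Some dependence on $\bar v$ is needed, because no randomness is required when all the $Nw^n$ are integers.

It matters that the scheme serves all $d$ coordinates at once. For one known test function, it can sort by the values of that function (Webber, 2019).

The NC condition cannot be dropped. The cube method of Deville and Tillé (2004) preserves $\sum_n\Delta^n=0$ and $\sum_n\Delta^nx^n=0$ until at most $d+1$ entries are non-integer. Finishing with SSP gives $V\le(d+1)/(2N)$ on the unit cube, by (1). This is of smaller order than (2) when $d\geq3$.

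### 3.3 The exact optimum in high dimension

**Theorem 2.** Assume (P). There are random variables $\varepsilon_d\ge0$, depending only on the states, such that $\mathbb E\,\varepsilon_d\to0$ and the following hold simultaneously for all weight vectors $w$, with $z=(X^n,w^n)_{n=1}^N$.

1. Every NC scheme satisfies $V(\rho,z)\ge S(\alpha)\,v(w)-\varepsilon_d$.
2. The closest-pair scheme satisfies $V(\rho_{\rm cp},z)\le S(\alpha)\,v(w)+\varepsilon_d$.

Both parts rest on Theorem 5 in Appendix A. A typical particle has no typical neighbour at squared distance much below $2S(\alpha)d$. Conversely, every set containing a fixed fraction of the particles has a pair whose squared distance is not much larger than this. The second statement holds for all such sets at once, so it covers the set that remains at any stage of the algorithm.

The scheme $\rho_{\rm cp}$ is also consistent in the sense of GCW. For bounded $\varphi$, the sum $\sum_n\Delta^n\varphi(x^n)$ consists of fewer than $N$ martingale increments of size at most $2\|\varphi\|_\infty$. Azuma's inequality and the Borel–Cantelli lemma therefore apply.

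We do not claim that $\rho_{\rm cp}$ is negatively associated for general weights. For half-integer expected offspring numbers, however, it is stratified resampling along a data-dependent ordering.

**Corollary 1.** There is a negatively associated scheme that coincides with $\rho_{\rm cp}$ whenever all the $2Nw^n$ are integers. Consequently, even for negatively associated schemes, $1/(4\pi e)$ is the largest constant for which (2) holds for all $N$ and $d$.

## 4 Limits of ordered resampling schemes

### 4.1 The best fixed ordering

A real-valued weight could encode a whole state in its digits, and a state-blind scheme could then read it. The next assumption excludes this.

**(W)** The weight vector is a measurable function of $\xi(X^1),\dots,\xi(X^N)$, where $\xi(x)=(x_1,\dots,x_k,\ell(x))$. Here $k=o(d)$, and $\ell$ is a measurable function with $e^{o(d)}$ possible values.

This covers deterministic weights and likelihoods that involve $o(d)$ coordinates. It also covers $W^n\propto G(X^n)$ for an arbitrary function $G$ whose values are stored with $o(d)$ bits.

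**Theorem 3.** Assume (P) and (W).

1. For every sequence of keys $h$ and state-blind schemes $\rho$,
$$\mathbb E\,V(\rho^h,\zeta)\ge D(\alpha)\,\bar v-o(1).$$
2. There are keys, depending only on $\nu$, $N$ and $d$, for which $\mathbb E\,V(\rho_{\rm ssp}^h,\zeta)=D(\alpha)\,\bar v+o(1)$.
3. Without sorting, $\mathbb E\,V(\rho_{\rm ssp},\zeta)=\sigma^2\bar v+o(1)$.

Part 1 does not assume NC, so it includes systematic resampling. The proof treats the rank of a particle as a description of its state of length about $\log N$. The part of the state that this description misses acts as independent noise, which the scheme cannot balance.

Suppose that $\bar v$ stays away from zero and that $S(\alpha)>0$. The ratio between the best ordered scheme and the best NC scheme then tends to $D(\alpha)/S(\alpha)\in[1,2]$. For Gaussian particles it equals $1+\sqrt{1-e^{-2\alpha}}$, so the bound 2 is sharp.

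The two classes also differ markedly for Gaussian particles and small $\alpha$. A fixed ordering removes at most a fraction of about $2\alpha$ of the variance of SSP, whereas $\rho_{\rm cp}$ removes about $\sqrt{2\alpha}$. At $\alpha=\log(10^4)/100$, the exact limiting fractions are 17% and 41%.

### 4.2 Hilbert-ordered resampling

Let $h_{\rm H}$ be the pseudo-inverse of a Hilbert curve on the unit cube. We use two properties, both found in Section S1.2 of GCW. First, $h_{\rm H}(X)$ is uniform when $X$ is uniform. Second, up to null sets, the preimages of the dyadic intervals of length $2^{-rd}$ are the dyadic cubes of side $2^{-r}$.

**Proposition 1.** Assume (P) and (W), with $\nu$ uniform on $(0,1)$. Suppose that $\alpha=r\log2$ for an integer $r\ge1$, and that $N/2^{rd}\to\infty$. Then every sequence of state-blind schemes satisfies

$$\mathbb E\,V(\rho^{h_{\rm H}},\zeta)\ge\tfrac1{12}\,e^{-2\alpha}\,\bar v-o(1),$$

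and $\rho_{\rm ssp}$ attains this bound up to $o(1)$.

Now let $r\to\infty$. By Lemma 2, the Hilbert constant exceeds that of the best fixed ordering by a factor tending to $\pi e/6\approx1.42$. It exceeds that of the best NC scheme by a factor tending to $\pi e/3\approx2.85$. The first number is the familiar loss of cubic cells in quantization (Gish and Pierce, 1968).

## 5 Implications for particle algorithms

### 5.1 Set-up

Consider states $X_t=(Z_t,Y_t)\in\mathbb R^d\times(-1,1)$, $t=0,\dots,T$, where

$$Z_0\sim\mathcal N(0,I_d),\qquad Z_t=aZ_{t-1}+\sqrt{1-a^2}\,\epsilon_t .$$

The $\epsilon_t$ are standard Gaussian, the $Y_t$ are uniform on $(-1,1)$, and all these variables and $Z_0$ are independent. The potential at time $t$ is $G_t=1+\delta Y_t$, with $0<\delta\le1/3$. It is proportional to the likelihood of a binary observation of $Y_t$. The filtering mean of $Z_T$ is zero.

We compare two bootstrap filters with stratified resampling. In both, particle $n$ at time $t+1$ is the mutated copy of the draw from stratum $n$. The *unsorted* filter never reorders its particles. The *sorted* filter orders them by a key $h_t$ before resampling at time $t$. For either filter, let

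$$\mathrm{MSE}=\frac Nd\,\mathbb E\Big|\sum_nW_T^nZ_T^n\Big|^2 .$$

### 5.2 Sorting can increase the error

For fixed $d$, this model satisfies the assumptions of Theorem 7 of GCW. With the Hilbert key, the resampling noise is therefore negligible as $N\to\infty$. This also holds for the unbounded test functions used here (see the end of Section S5). When $d$ grows like $\log N$, sorting becomes harmful.

**Theorem 4.** For every $K$ there exist $\delta\in(0,1/3]$, $T\ge1$, $a\in(0,1)$ and $N_0$ with the following property. For all $N\ge N_0$, all $d\ge11\log N$ and all one-to-one keys $h_0,\dots,h_{T-1}$,

$$\mathrm{MSE}_{\rm sorted}\ \ge\ K\cdot\mathrm{MSE}_{\rm unsorted}.$$

In the unsorted filter, the descendants of one initial particle form a contiguous block and have nearly equal $Z$-components. The surviving blocks grow, so most strata contribute little variance.

In the sorted filter, even a small mutation sends relatives to distant ranks. Almost all neighbours in the list are then unrelated and far apart. We prove this with Gaussian hypercontractivity. Noise sensitivity plays a similar role in lower bounds for locality-sensitive hashing (Motwani et al., 2007). The value of $N_0$ given by the proof is very large, and we make no claim about the size of the effect at practical sample sizes.

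## 6 Conclusion

Under the assumptions of Theorem 1, and unless the expected offspring numbers are nearly integers, no negatively associated scheme improves on the rate $N^{-1-2/d}$. For i.i.d. product particles in high dimension, Theorems 2 and 3 determine the remaining room in the constant. Theorem 4 shows that the asymptotic optimality of ordered resampling in a particle filter is not uniform in the dimension, whichever total order is used.

Two questions remain. We do not know whether $S(\alpha)$ can be attained for general weights under full negative association. Also, the optimal keys of Theorem 3 are not explicit, and a direct implementation of $\rho_{\rm cp}$ computes all pairwise distances. It would be useful to know how much of the gain is available in nearly linear time.

## Appendix A Distances between independent points in high dimension

The following result is the main tool for Theorems 2 and 3. Write $\mathcal B_b(y)=\{x:|x-y|^2\le bd\}$.

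**Theorem 5.** Assume (P). There are Borel sets $\mathcal T_d$ with $\mu_d(\mathcal T_d)\to1$ such that the following hold.

1. If $b<D(\alpha)$, there is $\beta>\alpha$ such that $\mu_d(\mathcal T_d\cap\mathcal B_b(y))\le e^{-\beta d}$ for all large $d$ and all $y\in\mathbb R^d$.
2. If $b<2S(\alpha)$, the same conclusion holds for all $y\in\mathcal T_d$.
3. Let $M_b$ be the largest size of a set of particles whose pairwise squared distances all exceed $bd$. If $b>2S(\alpha)$, then $\mathbb E\,M_b=o(N)$.

Parts 1 and 2 do not involve $N$. Part 1 and a union bound give the classical strong converse of source coding. Namely, for $X\sim\mu_d$ and $b<D(\alpha)$,

$$\mathbb P\Big(\min_{y\in Q}|X-y|^2\le bd\Big)\to0\quad\text{uniformly over sets $Q$ of size at most } e^{(\alpha+o(1))d}. \tag{3}$$

The proof of part 3 combines Marton's coupling inequality with the fingerprint method of Kleitman and Winston (1982).

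# Supplementary material

## S1 Preliminaries

### S1.1 Results quoted from the literature

Besides elementary properties of entropy, we use three results.

* **Source coding** (Gallager, 1968, Section 9.6). Let $\nu$ have finite variance and let $\alpha',\eta>0$. For large $d$, there is a measurable map $q:\mathbb R^d\to\mathbb R^d$ with at most $e^{(\alpha'+\eta)d}$ values such that $\mathbb E|X-q(X)|^2\le(D(\alpha')+\eta)d$ for $X\sim\mu_d$.

* **Marton's inequality** (Marton, 1986; Boucheron et al., 2013, Chapter 8). Any law $\mu'$ on $\mathbb R^d$ can be coupled with the product law $\mu_d$ so that the expected number of differing coordinates is at most $\sqrt{d\,\mathrm{KL}(\mu'\|\mu_d)/2}$.

* **Hypercontractivity** (Nelson, 1973). Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I_d$, where $0\le\varrho<1$. Then $\mathbb E[f(Z)g(Z')]\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$, with norms taken under the standard Gaussian law.

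### S1.2 Proof of Lemma 1

Multiplying $\sum_m\Delta^m=0$ by $\Delta^n$ and taking expectations gives $\sum_{m\ne n}c_{nm}=\mathrm{Var}\,\Delta^n$. Expanding the squares then gives the equality in (1). The inequality follows from $|y-y'|^2\le2|y|^2+2|y'|^2$.

For part 2, let $j=\lfloor Nw^n\rfloor$. Then $\mathrm{Var}\,\#^n-v_n=\mathbb E[(\#^n-j)(\#^n-j-1)]\ge0$, with equality if $\#^n\in\{j,j+1\}$.

A pivotal scheme keeps entry $n$ in $[j,j+1]$, so $\mathrm{Var}\,\#^n=v_n$. Its steps $s_i$, applied to pairs $\{n_i,m_i\}$, are martingale increments. Hence

$$c_{nm}=\mathbb E\sum_is_i^2\,\mathbf 1\big(\{n_i,m_i\}=\{n,m\}\big)\ge0,\qquad \mathbb E\sum_is_i^2=\frac{N\,v(w)}2. \tag{S1}$$

Finally, consider SSP and the first $p$ entries. Their sum does not change until at most one of them is non-integer, and afterwards it changes by less than one. A block sum is the difference of two such sums. ∎

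### S1.3 Proof of Lemma 2

Mutual information is convex in the joint law when the first marginal is fixed, so $D$ and $S$ are convex. The values at zero and the bound $D\le2S$ are immediate.

Given $(A,A')$, let $A''$ be a conditionally independent copy of $A$ given $A'$. Then $I(A;A'')\le I(A;A')$ and

$$\tfrac12\mathbb E(A-A'')^2=\mathbb E\,\mathrm{Var}(A\mid A')\le\mathbb E(A-A')^2.$$

Thus $S\le D$.

Suppose that $\nu$ has finite differential entropy $H(\nu)$. Since the Gaussian law maximizes entropy for a given second moment, every measurable $g$ satisfies

$$\mathbb E(A-g(A'))^2\ge e^{2H(\nu)-2I(A;A')}/(2\pi e). \tag{S2}$$

For Gaussian $\nu$, this gives $D(\alpha)\ge e^{-2\alpha}$. If also $A'\sim\nu$, with correlation $\varrho$, then the choice $g(y)=\varrho y$ gives $1-\varrho^2\ge e^{-2\alpha}$. Since $\frac12\mathbb E(A-A')^2=1-\varrho$, this is the lower bound on $S$. A jointly Gaussian pair with $\varrho=\sqrt{1-e^{-2\alpha}}$ attains it, and $(A,\varrho A')$ attains the bound on $D$.

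For uniform $\nu$, (S2) gives $D(\alpha)\ge e^{-2\alpha}/(2\pi e)$. For the converse, let $\epsilon$ be standard Gaussian, and obtain $A'$ by reflecting $A+\tau\epsilon$ into $[0,1]$. Then $A'$ is uniform and $\mathbb E(A-A')^2\le\tau^2$.

The variable $A+\tau\epsilon$ is recovered from $A'$ and $J=\lfloor A+\tau\epsilon\rfloor$ by a piecewise isometry. Therefore

$$I(A;A')=-H(A'\mid A)\le-\tfrac12\log(2\pi e\tau^2)+H(J),$$

and the discrete entropy $H(J)$ tends to zero with $\tau$. Hence $2S(\alpha)\le(1+o(1))e^{-2\alpha}/(2\pi e)$. Both asymptotic formulas now follow from $D\le2S$. ∎

## S2 Proof of Theorem 5

Let $\mathcal T_d$ be the set of $x$ for which $d^{-1}\sum_j\delta(x_j)$ lies within bounded-Lipschitz distance $\eta_d$ of $\nu$. We let $\eta_d\to0$ slowly enough that $\mu_d(\mathcal T_d)\to1$.

**Parts 1 and 2.** Suppose that the conclusion fails. Along a subsequence, there are then points $y$ for which $E=\mathcal T_d\cap\mathcal B_b(y)$ has $\mu_d(E)\ge e^{-(\alpha+o(1))d}$. Let $X\sim\mu_d(\cdot\mid E)$, and let $J$ be an independent uniform index in $\{1,\dots,d\}$. Since $\mu_d$ is a product law,

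$$I(X_J;y_J)\le I(X_J;J)\le\frac1d\sum_j\mathrm{KL}(\mathrm{Law}(X_j)\|\nu)\le\frac1d\log\frac1{\mu_d(E)}\le\alpha+o(1).$$

The law of $X_J$ tends to $\nu$, because $E\subset\mathcal T_d$. Also $\mathbb E(X_J-y_J)^2\le b$. The pairs $(X_J,y_J)$ are therefore tight.

Mutual information and quadratic cost are weakly lower semicontinuous. Any limit $(A,A')$ thus satisfies $A\sim\nu$, $I(A;A')\le\alpha$ and $\mathbb E(A-A')^2\le b$. This contradicts $b<D(\alpha)$. If the points $y$ lie in $\mathcal T_d$, then also $A'\sim\nu$, which contradicts $b<2S(\alpha)$.

**Part 3.** Fix $\eta\in(0,1)$. We first find numbers $\lambda_d$ with $(\log N)/\lambda_d=o(N)$ such that, for large $d$,

$$\text{every Borel set $E$ with $\mu_d(E)\ge\eta$ contains an $x$ with }\ \mu_d(E\cap\mathcal B_b(x))\ge\lambda_d. \tag{S3}$$

If $\alpha>0$, then $S$ is continuous at $\alpha$. We can therefore choose $(A,A')$ with marginals $\nu$ such that $\mathbb E(A-A')^2<b$ and $I(A;A')<\beta$ for some $\beta<\alpha$. Set $K_d=e^{\beta d}$. If $\alpha=0$, take $A,A'$ independent and set $K_d=1$. In both cases $K_d\log N=o(N)$.

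Let $(X,Y)$ consist of $d$ independent copies of $(A,A')$. By the law of large numbers, $|X-Y|^2/d\to\mathbb E(A-A')^2$ in probability. For the same reason, with probability tending to one, the density of $(X,Y)$ relative to $\mu_d\otimes\mu_d$ is at most $K_d$ at the sampled point.

Put $\mu_E=\mu_d(\cdot\mid E)$. Marton's inequality gives a Markov kernel that maps $\mu_d$ to $\mu_E$ and changes at most $\sqrt{d\log(1/\eta)/2}$ coordinates on average. Apply it independently to $X$ and $Y$, obtaining $X'$ and $Y'$. Since $\mu_E\le\mu_d/\eta$, every $R>0$ satisfies

$$\frac1d\,\mathbb E|X-X'|^2\le4R^2\sqrt{\frac{\log(1/\eta)}{2d}}+4\Big(1+\frac1\eta\Big)\int_{|x|>R}x^2\,\nu(dx).$$

The left side therefore tends to zero uniformly in $E$, and the same holds for $Y$. It follows that

$$1-o(1)\le\mathbb P(|X'-Y'|^2\le bd)\le o(1)+K_d\,(\mu_E\otimes\mu_E)\{(x,y):|x-y|^2\le bd\}.$$

This proves (S3) with $\lambda_d=\eta/(2K_d)$.

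Now, for a set $F$ of indices, define

$$C_F=\mathbb R^d\setminus\bigcup_{n\in F}\mathcal B_b(X^n),\qquad E_F=\{x\in C_F:\ \mu_d(C_F\cap\mathcal B_b(x))<\lambda_d\}.$$

By (S3), $\mu_d(E_F)<\eta$.

Let $\mathcal I$ index a set of particles whose pairwise squared distances exceed $bd$. Start from $F=\emptyset$. While some $n\in\mathcal I\setminus F$ has $X^n\notin E_F$, add it to $F$. Such an $X^n$ lies in $C_F$, so each addition lowers $\mu_d(C_F)$ by at least $\lambda_d$. The procedure therefore stops with $|F|\le1/\lambda_d$, and with $X^n\in E_F$ for all $n\in\mathcal I\setminus F$.

For a fixed $F$, the particles outside $F$ are independent of $E_F$. By Hoeffding's inequality, more than $2\eta N$ of them fall in $E_F$ with probability at most $e^{-2\eta^2N}$. There are at most $(N+1)^{1/\lambda_d}=e^{o(N)}$ sets $F$ to consider. Hence $M_b\le2\eta N+1/\lambda_d$ with probability tending to one. Since $M_b\le N$ and $\eta$ is arbitrary, $\mathbb E\,M_b=o(N)$. ∎

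## S3 Proofs for Section 3

### S3.1 Proof of Theorem 1

Let $R_n=\min_{m\ne n}|X^n-X^m|$, and let $\omega_d$ be the volume of the unit ball. Lemma 1 gives

$$V(\rho,\zeta)\ge\frac1{2Nd}\sum_nv_nR_n^2 .$$

A union bound gives $\mathbb P(R_n\le r)\le NB\omega_dr^d$. Since $v_n\le1/4$,

$$\frac1N\sum_n\mathbb E[v_n\mathbf 1(R_n>r)]\ge\bar v-\tfrac14NB\omega_dr^d .$$

Multiply by $2r$ and integrate from $0$ to $r_0=(4\bar v/(NB\omega_d))^{1/d}$. This yields $N^{-1}\sum_n\mathbb E[v_nR_n^2]\ge\bar v\,r_0^2\,d/(d+2)$, and therefore

$$\mathbb E\,V(\rho,\zeta)\ge\frac{\bar v}{2(d+2)\,\omega_d^{2/d}}\Big(\frac{4\bar v}{BN}\Big)^{2/d}.$$

The uniform law on the unit ball has covariance $I_d/(d+2)$. Comparing its entropy with that of the Gaussian law with the same covariance gives $(d+2)\omega_d^{2/d}\le2\pi e$. ∎

### S3.2 Proof of Theorem 2

**Lower bound.** We may assume $S(\alpha)>0$. Fix $0<b<S(\alpha)$. Call $n$ *good* if the following three conditions hold:

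* $X^n\in\mathcal T_d$;
* $|X^n-X^m|^2>bd$ for all $m\ne n$;
* $|X^n-X^m|^2>2bd$ for all $m\ne n$ with $X^m\in\mathcal T_d$.

We have $b<D(\alpha)$ and $2b<2S(\alpha)$. Conditioning on each $X^m$ in turn, Theorem 5 shows that $n$ fails to be good with probability at most $\mu_d(\mathcal T_d^c)+2Ne^{-\beta d}=o(1)$.

Every pair satisfies $|X^n-X^m|^2\ge bd\,(\mathbf 1_{n\text{ good}}+\mathbf 1_{m\text{ good}})$. By Lemma 1, for all weights and all NC schemes,

$$V(\rho,z)\ge\frac bN\sum_{n\text{ good}}v_n\ge b\,v(w)-\frac b{4N}\,\mathrm{card}\{n\text{ not good}\}. \tag{S4}$$

**Upper bound.** Fix $b>2S(\alpha)$. By (1) and (S1), conditionally on the states,

$$Nd\,V(\rho_{\rm cp},z)=\mathbb E\sum_is_i^2\,|X^{n_i}-X^{m_i}|^2 .$$

Split the sum at the first step whose pair has squared distance greater than $bd$. The earlier steps contribute at most $bd\,Nv(w)/2$.

At the splitting time, at most $M_b$ entries are non-integer. Their remaining increments are conditionally centred and negatively correlated, with sum zero and variances at most $1/4$. By (1), the later steps contribute at most $\frac12\max_{|\mathcal I|\le M_b}\sum_{n\in\mathcal I}|X^n|^2$. With $m_2=\int x^2\,\nu(dx)$, we obtain

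$$V(\rho_{\rm cp},z)\le\frac b2\,v(w)+\frac{m_2M_b}{2N}+\frac1{2N}\sum_n\Big|\frac{|X^n|^2}d-m_2\Big|. \tag{S5}$$

The remainder terms in (S4) and (S5) do not depend on $w$. Their means tend to zero, by Theorem 5 and the law of large numbers in $L^1$. Letting $b$ approach its threshold slowly enough in each inequality defines $\varepsilon_d$. ∎

### S3.3 Proof of Corollary 1

Among the particles with $Nw^n\notin\mathbb Z$, repeatedly remove the closest pair. List these pairs consecutively, list the other particles after them, and apply stratified resampling. The resulting scheme is negatively associated, by Corollary 2 of GCW.

If all the $2Nw^n$ are integers, each pair has an integer total, and it shares exactly one stratum, in equal parts. The pairs are thus resolved by independent fair coins, as they are under $\rho_{\rm cp}$.

Now take $\nu$ uniform and $N$ even. Let half of the $Nw^n$ equal $1/2$ and the other half equal $3/2$. Then $B=1$ and $\bar v=1/4$. Under (P), Theorem 2 gives $\mathbb E\,V\to S(\alpha)/4$, while the right side of (2) tends to $e^{-2\alpha}/(16\pi e)$. By Lemma 2, the ratio of these limits tends to one as $\alpha\to\infty$. ∎

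## S4 Proofs for Section 4

Fix a key $h$, and let $X\sim\mu_d$. Call a finite partition of $\mathbb R$ into intervals *fine* if each interval is a single point or contains $h(X)$ with probability at most $1/(dN)$. Let $C(x)$ be the interval containing $h(x)$, and put $\hat x(X)=\mathbb E[X\mid C(X),\xi(X)]$.

**Lemma S1.** Assume (P) and (W). For each $d$, let a key and a fine partition be given. Suppose that, for some $\Lambda\ge0$,

$$\mathbb P(|X-\hat x(X)|^2\le bd)\to0\quad\text{for all }b<\Lambda. \tag{S6}$$

1. Every sequence of state-blind schemes satisfies $\mathbb E\,V(\rho^h,\zeta)\ge\Lambda\bar v-o(1)$.
2. Suppose also that the intervals can be grouped into $o(N)$ runs of consecutive intervals, and that some $q(X)$, depending only on the run containing $h(X)$, satisfies $\mathbb E|X-q(X)|^2\le(\Lambda+o(1))d$. Then $\mathbb E\,V(\rho^h_{\rm ssp},\zeta)=\Lambda\bar v+o(1)$.

*Proof.* Call a particle *exposed* if its interval is not a single point and contains the key of another particle. This has probability at most $1/d$. Let $\mathcal H$ be generated by all the $C(X^n)$, all the $\xi(X^n)$, and the states of the exposed particles.

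The weights and the sorting permutation are $\mathcal H$-measurable. Given $\mathcal H$, the states are independent of each other and of the offspring numbers. The conditional mean $\hat X^n=\mathbb E[X^n\mid\mathcal H]$ equals $X^n$ if $n$ is exposed, and $\hat x(X^n)$ otherwise. With $e_n=|X^n-\hat X^n|^2/d$, all cross terms vanish and

$$\mathbb E\,V(\rho^h,\zeta)=\frac1{Nd}\,\mathbb E\Big|\sum_n\Delta^n\hat X^n\Big|^2+\frac1N\sum_n\mathbb E\big[\mathrm{Var}(\#^n\mid\zeta)\,e_n\big]. \tag{S7}$$

The $e_n$ have a common law. By (S6), $\mathbb P(e_n\le b)\to0$ for $b<\Lambda$, so $\mathbb E(\Lambda-e_n)_+\to0$. Part 1 follows because $\mathrm{Var}(\#^n\mid\zeta)\ge v_n$ and $v_n\le1/4$.

For part 2, put $q^n=q(X^n)$, which is $\mathcal H$-measurable. Then

$$\mathbb E\,e_n+\frac1d\,\mathbb E|\hat X^n-q^n|^2=\frac1d\,\mathbb E|X^n-q^n|^2\le\Lambda+o(1).$$

Hence $e_n\to\Lambda$ in $L^1$, and $\mathbb E|\hat X^n-q^n|^2=o(d)$. Since $\mathrm{Var}(\#^n\mid\zeta)=v_n$ for SSP, the second term of (S7) equals $\Lambda\bar v+o(1)$.

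It remains to show that the first term vanishes. By (1), $\mathbb E|\sum_n\Delta^n(\hat X^n-q^n)|^2=o(Nd)$. Next, the particles of one run form a block of the sorted list. Given $\zeta$, the block sums of the $\Delta^n$ are negatively correlated and bounded by 2. Applying (1) to these block sums gives

$$\mathbb E\Big|\sum_n\Delta^nq^n\Big|^2\le8\,\mathbb E\sum_{n\in\mathcal I}|q^n|^2,$$

where $\mathcal I$ contains one particle from each non-empty block, so that $|\mathcal I|=o(N)$.

Finally, $|q^n|^2/d\le\theta_n:=(2|X^n|^2+2|X^n-q^n|^2)/d$. By the limits above, $\theta_n$ converges in $L^1$ to the constant $\theta=2m_2+2\Lambda$. Thus $\sum_{n\in\mathcal I}\theta_n\le|\mathcal I|\theta+\sum_n|\theta_n-\theta|$ has mean $o(N)$, as required. ∎

### S4.1 Proof of Theorem 3

**Part 1.** Take the quantiles of $h(X)$ of orders $i/(dN)$, $1\le i<dN$, as single points, together with the open intervals that they delimit. This is a fine partition with at most $2dN$ intervals.

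Given $X_1,\dots,X_k$, the vector $\hat x(X)$ takes at most $2dN\,e^{o(d)}=e^{(\alpha+o(1))d}$ values. The last $d-k$ coordinates of $X$ are still i.i.d. with law $\nu$. Applying (3) to them gives (S6) with $\Lambda=D(\alpha)$, and Lemma S1 concludes.

**Part 2.** If $\alpha>0$, the source coding theorem and the continuity of $D$ give maps $q$ with $o(N)$ values such that $\mathbb E|X-q(X)|^2\le(D(\alpha)+o(1))d$. If $\alpha=0$, the constant map $q=\mathbb EX$ has these properties.

Number the values of $q$, and let $h(x)$ be the number of $q(x)$. These numbers and the intervals between them form a fine partition. As in part 1, (S6) holds with $\Lambda=D(\alpha)$, so Lemma S1 applies.

**Part 3.** Take a constant key, the partition consisting of its value and two half-lines, and $q=\mathbb EX$. Given $X_1,\dots,X_k$, the vector $\hat x(X)$ takes $e^{o(d)}$ values. Using (3) with $0$ in place of $\alpha$ gives (S6) with $\Lambda=\sigma^2$. ∎

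### S4.2 Proof of Proposition 1

Partition $[0,1]$ into dyadic intervals of length $2^{-\lceil\log_2(dN)\rceil}$. Together with the two outer half-lines, they form a fine partition. They fall into $2^{rd}=o(N)$ runs, one for each dyadic cube of side $2^{-r}$, and each run has $e^{o(d)}$ intervals.

Let $q(X)$ be the centre of the cube containing $X$. Then $\mathbb E|X-q(X)|^2=4^{-r}d/12$.

Condition on the cube and on $X_1,\dots,X_k$. The remaining coordinates of $X-q(X)$ are i.i.d. uniform, with variance $4^{-r}/12$, and $\hat x(X)$ takes $e^{o(d)}$ values. Apply (3) to this uniform law, with $0$ in place of $\alpha$. This gives (S6) with $\Lambda=4^{-r}/12=e^{-2\alpha}/12$, and both claims follow from Lemma S1. ∎

## S5 Proof of Theorem 4

Fix $\delta\le1/3$. Then $NW_t^n\in[1/2,2]$ and $|NW_t^n-1|\le3\delta$.

Let $\bar Z_t=\sum_nW_t^nZ_t^n$. Let $\tilde Z_t$ be the unweighted mean after resampling at time $t$, with $\tilde Z_{-1}=0$. In both filters, the new weights are exchangeable and independent of the past and of the new $Z$-components. Therefore $\bar Z_t-a\tilde Z_{t-1}$ and $\tilde Z_t-\bar Z_t$ are successive martingale increments, and

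$$\mathrm{MSE}=\sum_{t=0}^Ta^{2(T-t)}P_t+\sum_{t=0}^{T-1}a^{2(T-t)}Q_t, \tag{S8}$$

where

$$P_t=\frac Nd\,\mathbb E|\bar Z_t-a\tilde Z_{t-1}|^2,\qquad Q_t=\frac Nd\,\mathbb E|\tilde Z_t-\bar Z_t|^2 .$$

### S5.1 The unsorted filter

The genealogy and the weights depend only on the $Y$-components and the resampling uniforms. They are thus independent of all the Gaussian variables. Call the descendants of one initial particle a *family*. Given the genealogy, each $Z_t^n$ is standard Gaussian. Members of one family have correlation at least $a^{2T}$, and different families are independent.

The variables $W_t^n-1/N$ are exchangeable with sum zero, hence negatively correlated. Applying (1) to them, and adding the orthogonal mutation noise, gives

$$P_0\le1+18\delta^2,\qquad P_t\le1-a^2+18\delta^2\quad(t\ge1).$$

Stratified resampling returns non-decreasing ancestor indices, so families are contiguous. If $F_t$ families are alive at time $t$, fewer than $F_t$ strata meet more than one family. The draw from such a stratum has expected total variance at most $d$. For any other stratum the bound is $d(1-a^{2T})$. Hence

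$$Q_t\le1-a^{2T}+\mathbb EF_t/N .$$

Let $H_t$ be the size of a given family at time $t$. It is a martingale with $H_0=1$. By Jensen's inequality, on the event $H_t=s$,

$$\mathbb E\big[\sqrt{H_{t+1}}\mid\text{past}\big]\le\mathbb E\sqrt{N(W_t^1+\dots+W_t^s)}\le\sqrt s .$$

For fixed $s\ge1$ and $N\to\infty$, the middle term converges to $\mathbb E\big(\sum_{i\le s}(1+\delta Y^i)\big)^{1/2}$, which is strictly less than $\sqrt s$.

Put $L=\lceil\delta^{-2}\rceil$. There is thus a $\kappa=\kappa(\delta)>0$ such that, for large $N$, the conditional mean of $\sqrt{H_t}$ drops by at least $\kappa$ whenever $1\le H_t\le L$. Summing over $t$ gives $\sum_t\mathbb P(1\le H_t\le L)\le1/\kappa$. Also $\mathbb P(H_t>L)\le\delta^2$, by Markov's inequality. Averaging over the $N$ families, we get

$$\sum_{t<T}\mathbb EF_t/N\le\delta^2T+1/\kappa .$$

Choose $T$ so that $\delta^2T\ge3+1/\kappa$, and then choose $a$ so that $a^{2T}=1-\delta^2$. By (S8), for large $N$ and every $d$,

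$$\mathrm{MSE}_{\rm unsorted}\le22\,\delta^2T. \tag{S9}$$

### S5.2 The sorted filter

Since $NW^n_t\le2$, each particle has at most three offspring. We can therefore build the filter inside a forest of $N$ independent ternary trees of depth $T$, along which the states evolve according to the model. The $j$th offspring of a particle takes the state of the $j$th child of its node. Every node has the law $\gamma=\mathcal N(0,I_d)\otimes\mathrm{Unif}(-1,1)$.

Fix $t<T$. Since $NW^n_t\ge1/2$, two particles can share a stratum only if their ranks differ by at most 2. Call such a pair of particles *adjacent*. We show that the expected number of adjacent pairs with $|Z-Z'|^2<d$ is $o(N)$, uniformly in $d\ge11\log N$ and in the keys.

*Pairs from different trees.* For two nodes in different trees, Chernoff's bound gives

$$\mathbb P(|Z-Z'|^2<d)=\mathbb P(\chi^2_d<d/2)\le(e^{1/2}/2)^{d/2}\le e^{-0.096d}\le N^{-1.05}.$$

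There are at most $9^TN^2$ such pairs of nodes at depth $t$, so their contribution is $o(N)$.

*Pairs from the same tree.* Let $u$ be the composition of $h_t$ with its distribution function under $\gamma$. Since $h_t$ is one-to-one, $u$ is uniform on $[0,1]$ under $\gamma$. Put $\eta=1/\lceil\sqrt N\rceil$. The values of $u$ are non-decreasing along the sorted list, so at most $3/\eta=o(N)$ adjacent pairs have $u$-values more than $\eta$ apart.

Now take two distinct nodes $X,X'$ at depth $t$ of one tree. Their $Z$-components have correlation $\varrho\le a^2$, and their $Y$-components are independent. For Borel sets $E,E'$, apply hypercontractivity to the $[0,1]$-valued functions obtained by integrating $\mathbf 1_E$ and $\mathbf 1_{E'}$ over $Y$. This gives

$$\mathbb P(X\in E,\ X'\in E')\le\big(\gamma(E)\gamma(E')\big)^{1/(1+a^2)} .$$

Divide $[0,1]$ into $1/\eta$ equal intervals, and sum over pairs of equal or neighbouring intervals. We obtain

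$$\mathbb P(|u(X)-u(X')|\le\eta)\le3\,\eta^{(1-a^2)/(1+a^2)}=o(1).$$

There are at most $9^TN$ such pairs of nodes, so their contribution is also $o(N)$.

Consequently, apart from an expected $o(N)$ exceptions, each particle has a $Z$-component at squared distance at least $d$ from that of every particle with which it shares a stratum. For stratified resampling, $c_{nm}$ vanishes unless $n$ and $m$ share a stratum. Lemma 1 therefore gives

$$Q_t\ge\tfrac12\,\mathbb E\,v(W_t)-o(1).$$

As $N\to\infty$,

$$\mathbb E\,v(W_t)\to\mathbb E\big[\delta|Y|(1-\delta|Y|)\big]=\frac\delta2-\frac{\delta^2}3\ge\frac{7\delta}{18}.$$

Thus $Q_t\ge\delta/6$ for large $N$. Since $a^{2T}\ge8/9$, (S8) yields

$$\mathrm{MSE}_{\rm sorted}\ge\delta T/7 .$$

By (S9), the ratio of the two errors is at least $1/(154\,\delta)$. Choosing $\delta$ small enough proves the theorem. ∎

*Remark on fixed dimension.* For fixed $d$ and the Hilbert key, $Q_t\to0$ as $N\to\infty$. To see this, write a coordinate function as the sum of a bounded continuous truncation and a remainder $f$. The contribution of the truncation vanishes by Theorem 4 of GCW and dominated convergence. For the remainder, stratified resampling satisfies $N\,\mathrm{Var}\le\sum_nW_t^nf(X_t^n)^2$. The forest construction bounds the mean of this sum by $2\cdot3^T\gamma(f^2)$, which is arbitrarily small for a high enough truncation level.
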